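# On the cost of locality in distributed resource allocation with delays: a cube law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a market in which consumers buy a commodity from several suppliers, signals are delayed, and no agent knows the delays of the others. The allocation problem is not strictly concave, so prices and demands form an oscillator that has to be damped. We determine the cost of doing this with time-invariant local rules that have integral action on both sides of the market and a linearization that is meromorphic at zero frequency. If no mixture of consumers is to be unstable, the loop gain of a consumer with round-trip time $T$ is at most $(24\theta+o(1))/T^3$, where $\theta$ is the lead time of any fixed class of consumers. Among linear loops the constant 24 is sharp. Consequently, a two-supplier market needs a time of order $T^3$ to absorb a small shock, whereas order $T$ suffices if $T$ is common knowledge. The order $T^3$ is attained by modifying only the consumers' rule. For concave utilities with bounded marginals, and constant delays equalized over each consumer's routes, this scheme converges globally to an exact optimum on every network.

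## 1 Introduction

Price mechanisms allow scarce resources to be shared by agents who know little about each other. This idea underlies the theory of decentralized markets [2,10] and that of congestion control [12,16]. In both, suppliers adjust prices according to the load they observe, consumers adjust demands according to the prices they are quoted, and the aim is to reach a saddle point of a Lagrangian.

When a consumer has a choice of suppliers, the Lagrangian is not strictly concave and the gradient method of Arrow, Hurwicz and Uzawa can oscillate [2,4]. Holding and Lestas [8] identified the limiting oscillations as the solutions of an explicit harmonic oscillator, and extended the analysis to general concave-convex functions in [9]. They also showed that consumers can damp the oscillations with private auxiliary variables, so that no further information has to be exchanged. Related modifications appear in [15,23,25]. In the absence of delays, therefore, locality is no obstacle to convergence.

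With delays the situation is less clear, because an undamped oscillator has no phase margin. The standard designs each give something up.

- The delay-scaled primal algorithms of [21,13] solve a penalized problem.
- The dual law of [17] restricts the utility functions, and the global result of [24] restricts the utility and price functions.
- In [11,22,27] the gain of a supplier depends on the delays of its traffic, and stability with delays is local.
- The step sizes in [16,15] depend on network-wide constants.
- The scattering approach of [7] exchanges additional signals between neighbours.

Closest to the present work, Paganini, Wang, Doyle and Low [18] obtain local stability for general utilities on single routes, provided that a bound on all round-trip times is known. It is natural to ask what is necessarily lost when no such information is shared.

Our main result answers this for the oscillator of [8]. A consumer with round-trip time $T$ closes a loop that behaves as $\kappa(T)/s^2$ at low frequency. Rescaling time suggests that $\kappa(T)$ can be of order $T^{-2}$. We show that, if distant consumers have to coexist with nearer ones, then
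$$\limsup_{T\to\infty}T^3\kappa(T)\le 24\,\theta ,$$
where $\theta$ is the lead time of the nearer consumers. The rules may be of any order. They are assumed to have a time-invariant linear response that is determined by the agent's own data, and the loop of the nearer consumers is assumed to be meromorphic at the origin with a multiple pole. The constant is attained by a family of linear loops. We are not aware of an earlier bound of this kind.

We then show that the order $T^{-3}$ is attained by a nonlinear scheme that converges globally. Suppliers keep the classical price update, and each consumer uses an entropic version of the auxiliary variables of [8], tuned from its own data. The network and the size of the delays are arbitrary. The marginal utilities must be bounded, and each consumer must equalize the round-trip times of its routes.

The remaining sections are organized as follows.

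- Section 2 collects notation and background.
- Section 3 describes the network and the class of local rules.
- Section 4 states the cube law.
- Section 5 gives the modification that attains it.
- Section 6 translates both results into settling times in an example, and section 7 concludes.
- Appendix A contains the proofs. Appendix B gives a local result for unbounded marginal utilities.

## 2 Preliminaries

### 2.1 Notation

Vector inequalities are componentwise, and $x_+=\max(x,0)$. The expression $[u]^+_p$ equals $0$ if $p=0$ and $u<0$, and equals $u$ otherwise. The open right half-plane is $\mathbb C_+$. A function on $\mathbb C_+$ is called *real* if it is real on $(0,\infty)$.

For $w>0$ and $x\ge0$ let
$$\phi(\rho)=\rho\log\rho-\rho+1,\qquad \mathrm{KL}(x,w)=w\,\phi(x/w).$$
We use the following elementary inequalities, valid for $\mu\ge1$ and $0<\rho\le\mu$:
$$\mathrm{KL}(x,w)\ge(\sqrt x-\sqrt w)^2,\qquad \phi(\rho)\ge\frac{(\rho-1)^2}{2\mu},\qquad |\rho\log\rho|\le\mu|\rho-1|. \tag{1}$$

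We also use two standard facts about a bounded harmonic function $v$ on $\mathbb C_+$ [6]. Its gradient is $O(1/\mathrm{Re}\,s)$, and $\lim_{\varepsilon\downarrow0}v(\varepsilon+\mathrm i\omega)$ exists for almost every $\omega$.

### 2.2 Stability

**Definition 1.** An equilibrium of a delay system is *stable* if for each $\varepsilon>0$ there is a $\delta>0$ such that admissible initial data uniformly within $\delta$ of it give solutions that remain within $\varepsilon$ of it for all $t\ge0$.

### 2.3 The gradient method

Let $U$ be concave and $C^1$, let $A$ be a 0-1 matrix with no zero column, and let $Y>0$. Consider the problem
$$\max\{U(z):\ z\ge0,\ Az\le Y\}. \tag{2}$$

**Definition 2.** A pair $(\bar z,\bar p)\ge0$ is *complementary* if $A\bar z\le Y$ and $\bar p^T(Y-A\bar z)=0$. It is a *saddle point* if, in addition, $\bar z$ maximizes $U(z)-\bar p^TAz$ over $z\ge0$.

Saddle points exist, by compactness and Slater's condition, and their first components are the solutions of (2). The gradient method with positive diagonal gains $K',K$ is
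$$\dot z=[K'(\nabla U(z)-A^Tp)]^+_z,\qquad \dot p=[K(Az-Y)]^+_p .$$
For the market studied in [8], the limiting deviations $\tilde z$ from a strictly positive saddle point satisfy $\ddot{\tilde z}+K'A^TKA\,\tilde z=0$.

## 3 Economic network

### 3.1 The network with delays

Consumer $i$ owns a set $Z_i$ of links, and $z_l$ is the demand on link $l$. Supplier $j$ has capacity $Y_j$ and price $p_j$. We write $j\sim l$, or $A_{jl}=1$, if link $l$ uses supplier $j$. Each link of consumer $i$ uses between $1$ and $n_i$ suppliers. The case $n_i=1$ is the market of [8]. The general case is multipath congestion control, with links playing the role of routes.

The objective is $U(z)=\sum_iU_i(z^i)$, where $z^i=(z_l)_{l\in Z_i}$. We assume that, for some constants $G_i,c_l\ge0$,
$$U_i\text{ is concave and }C^1\text{ on }z^i\ge0,\qquad -c_l\le\partial_lU_i\le G_i-c_l\quad(l\in Z_i). \tag{3}$$
This covers the utilities of [8], with $c_l=0$ and $G_i=U_i'(0)$. It also covers linear utilities and linear delivery costs.

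Demand on link $l$ reaches supplier $j$ after a constant delay $a_{jl}\ge0$, and the price returns after a constant delay $b_{jl}\ge0$. We assume that
$$a_{jl}+b_{jl}=T_i\qquad(l\in Z_i,\ j\sim l). \tag{4}$$
Along a single route this is the usual round-trip condition. A consumer whose routes have different round-trip times can meet (4) by holding back its faster price signals.

The only signals available to suppliers and to consumers are, respectively,
$$y_j(t)=\sum_{l\sim j}z_l(t-a_{jl}),\qquad q_l(t)=\sum_{j\sim l}p_j(t-b_{jl}). \tag{5}$$

### 3.2 Local rules and their linear response

The cube law arises already in the following *test market*. There are two identical suppliers of unit capacity and a continuum of small consumers. Each consumer has one link to each supplier, with the same delays on both, and treats the two symmetrically. All consumers have the same strictly concave utility of total demand. Those with round-trip time $T_k$ take a share $\alpha_k$ of the capacity, and the remainder is taken by a fixed background load. The symmetric equilibrium then looks the same to each agent whatever the shares are.

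We consider time-invariant rules whose linearization at this equilibrium is determined by the agent's own data. The difference of the two prices responds to the difference of the two loads through a transfer function $F(s)$. Consumers with round-trip time $T$ and share $\alpha$ respond to the price difference through $-\alpha e^{-sT}S_T(s)$. With the *loops*
$$L_T(s)=e^{-sT}F(s)S_T(s),$$
the characteristic equation is $1+\sum_k\alpha_kL_{T_k}(s)=0$.

**Definition 3.** A family $(L_T)_{T\ge0}$ of real meromorphic functions on $\mathbb C_+$ is *scalable* if the following hold.

- (a) Each $e^{sT}L_T(s)$ is bounded on some half-plane $\mathrm{Re}\,s\ge\sigma_T$.
- (b) The function $1+\sum_k\alpha_kL_{T_k}$ has no zero in $\mathbb C_+$, for every finite list with $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$.

The family is *regular at* $T_0$ if $L_{T_0}$ extends meromorphically to a neighbourhood of $0$ and has a pole of order at least two there. The *gain* at delay $T$ is
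$$\kappa(T)=\limsup_{\sigma\downarrow0}\sigma^2L_T(\sigma).$$

Condition (a) expresses causality, and (b) only excludes exponentially growing modes. For the gradient method without delay, $L_0=\kappa/s^2$, and $\sqrt\kappa$ is the frequency of the oscillation found in [8].

**Remark 4.** Regularity reflects the requirement of exact optimality. A supplier must clear its market over a range of prices, so $F$ must be unbounded at the origin. A consumer must accept a range of splits of its demand at equal prices, so $S_{T_0}$ must also be unbounded. The second requirement is the lack of strict concavity. If both functions are meromorphic at the origin, as they are for rules with finitely many states and delays, then both have poles there.

## 4 The cube law

Fix a scalable family and a delay $T_0\ge0$. By (b), $1+L_{T_0}$ omits $(-\infty,0]$. We can therefore define, for almost every $\omega>0$,
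$$m(\omega)=\pi+\lim_{\varepsilon\downarrow0}\arg\big(1+L_{T_0}(\varepsilon+\mathrm i\omega)\big)\in[0,2\pi].$$
Let $\psi(x)=3(\sin x-x\cos x)/x^3$. The following theorem is proved in appendix A.

**Theorem 5.** *Let $(L_T)$ be scalable.*

*(i) For all $T>0$ and $\sigma>0$,*
$$\sigma^2L_T(\sigma)\le J(T):=\frac2\pi\int_0^\infty\omega\,m(\omega)\,\psi(\omega T/2)^2\,d\omega . \tag{6}$$

*(ii) Suppose that the family is regular at $T_0$. Then*
$$L_{T_0}(s)=\kappa_0s^{-2}\big(1+\theta s+O(s^2)\big)$$
*with $\kappa_0>0$ and $\theta\ge0$, and $\Theta=\operatorname{ess\,sup}_{\omega>0}m(\omega)/\omega$ is finite. Moreover,*
$$\kappa(T)\le J(T)\le\frac{24\,\Theta}{T^3}\quad(T>0),\qquad \lim_{T\to\infty}T^3J(T)=24\,\theta .$$

*(iii) The constant 24 is sharp. For each $\theta>0$ there is a scalable family with $L_0=(1+\theta s)/s^2$ and*
$$\kappa(T)=\frac{24\,\theta}{T^3+6\theta T^2+12\theta^2T}\qquad(T>0).$$

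We call $\theta$ the *lead time* of the consumers with delay $T_0$.

**Remark 6.** A common design principle is that each consumer runs the same loop on its own time scale, $L_T(s)=L(sT)$. If $L$ has a double pole at the origin, this gives $\kappa(T)\propto T^{-2}$. By Theorem 5 every such design has an unstable mixture, however small its gain is and whatever compensator it uses.

**Remark 7.** If a bound on the delays is known to everybody, then $\theta$ can be taken proportional to that bound, and (ii) permits a gain of order $T^{-2}$ at the largest delay. This is consistent with the use of such a bound in [18].

**Remark 8.** The theorem does not apply to time-varying rules, to rules that retune themselves by learning the delays of others, or to suppliers that are told the delays of their traffic. For rules with long memory, such as fractional integrators, (i) applies but regularity may fail.

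The proof uses the gain-phase relation of Bode [3]; see [5] for related limitations in a single loop with delay. Here the delay of one class of consumers gives a moment condition on the phase of its loop, and the presence of another class gives a one-sided bound on that phase. The resulting extremal problem is of the type studied in [14].

## 5 A modification method for convergence

We return to the general network of section 3.1. Suppliers use the unmodified gradient update
$$\dot p_j=[k_j(y_j-Y_j)]^+_{p_j}. \tag{7}$$
Consumer $i$ keeps an auxiliary variable $w_l>0$ for each of its links, and sets
$$z^i(t)=\arg\max_{x\ge0}\Big\{U_i(x)-\sum_{l\in Z_i}\big(q_l(t)x_l+\gamma_i\mathrm{KL}(x_l,w_l(t))\big)\Big\},\qquad \tau_i\dot w_l=z_l-w_l . \tag{8}$$
Equivalently, the demands solve
$$z_l=w_l\exp\big((\lambda_l-q_l)/\gamma_i\big),\qquad \lambda_l=\partial_lU_i(z^i). \tag{9}$$
The parameters are required to satisfy
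$$0<k_j\le1/Y_j,\qquad \tau_i\ge30(T_i+1),\qquad \gamma_i\ge(G_i+n_i\tau_i)^2 . \tag{10}$$
Each condition involves the data of one agent only. Admissible initial data are continuous functions $w>0$ and $p\ge0$ on $[-2\hat T,0]$, where $\hat T=\max_iT_i$.

**Theorem 9.** *Let (3), (4) and (10) hold.*

*(i) For all admissible initial data, the system (5), (7), (8) has a unique solution on $t\ge0$. There is a saddle point $(z^*,p^*)$ such that $z(t)\to z^*$, $w(t)\to z^*$ and $p(t)\to p^*$.*

*(ii) Every saddle point is stable.*

*(iii) In the test market, take $k_j=1$ and the smallest $\tau,\gamma$ allowed by (10). The resulting loops form a scalable family that is regular at every $T_0$, and*
$$\kappa(T)=\frac1{\gamma\tau}\sim(30T)^{-3}\qquad(T\to\infty).$$

The exponent in Theorem 5 is thus attained together with global convergence on all networks. We have not optimized the numerical constants in (10).

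**Remark 10.** Rule (8) is the auxiliary variable method of [8], with instantaneous demand updates and with relative entropy as the penalty. Proximal terms were used for multipath routing in [15], and entropic proximal steps are classical [20]. A demand that is exponential in the price, with a slow internal state, appears in [18]. What matters here is the scaling: $\tau_i$ is of order $T_i$, while $\gamma_i$ is of order $T_i^2$.

**Remark 11.** Relative entropy makes the response of a link proportional to its demand. For this reason a supplier does not need to know how many links it serves.

## 6 Example

Take two suppliers as in the test market. A share $\beta>0$ of the capacity is used by distant consumers, who have round-trip time $T$ and trade with both suppliers. At each supplier a share $\alpha>0$, with $\alpha+\beta\le1$, is used by local consumers who trade only with that supplier.

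The local consumers have a fixed real meromorphic loop $L_c$, with $\sigma L_c(\sigma)\to\kappa_c\in(0,\infty)$ as $\sigma\downarrow0$. This is the behaviour of an integrating supplier that faces a downward sloping demand curve.

Now shift a small amount of load from one supplier to the other. At the new optimum the prices are again equal, so the distant consumers must absorb the whole shock. In the linearized system, the fraction $e(t)$ that they have not yet absorbed has Laplace transform
$$\hat e(s)=\frac{1+\alpha L_c(s)}{s\,\big(1+\alpha L_c(s)+\beta L_T(s)\big)}. \tag{11}$$
We measure the settling time by $\mathcal T=\int_0^\infty|e(t)|\,dt$.

**Corollary 12.**

*(i) If $(L_T)$ is scalable and regular at some $T_0$, then*
$$\mathcal T\ge\frac{\alpha\kappa_c}{\beta J(T)}\ge\frac{\alpha\kappa_c}{24\,\beta\,\Theta}\,T^3 .$$

*(ii) Let all agents use the scheme of Theorem 9(iii), and let the local consumers have no delay and $C^2$ utilities with $U''<0$. Then, as $T\to\infty$,*
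$$\mathcal T=\big(1+O(T^{-2})\big)\,\frac{\alpha\kappa_c\gamma\tau}{\beta}=O(T^3).$$

*(iii) If in (ii) all agents may choose their parameters using $T$, then $\mathcal T=O(T)$ is achievable.*

## 7 Conclusions

Without delays, the oscillations caused by a lack of strict concavity can be removed with no additional exchange of information. We have shown that this remains possible with constant delays of any size, equalized over each consumer's routes. We have also shown that, for regular time-invariant rules, it forces distant consumers to respond on a time scale that is cubic in their round-trip time.

The sharp constant is attained here only by linear loops, and we do not know whether a globally convergent scheme attains it. Global convergence of (7), (8) with unbounded marginal utilities, or with time-varying delays, is also left open.

## Appendix A

Theorem 5(i) and (ii) are proved in section A.1. The two scalable families, in Theorem 5(iii) and Theorem 9(iii), are treated in section A.2. The rest of Theorem 9 is proved in section A.3, and Corollary 12 in section A.4.

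### A.1 Proof of Theorem 5(i) and (ii)

Step 1 turns stability into bounds on a phase, and step 2 turns the delay into a moment condition. Step 3 combines them, and step 4 evaluates the result.

**Step 1.** By (b), $L_T$ omits $(-\infty,-1]$. In particular it has no pole in $\mathbb C_+$. The principal logarithms
$$f=\log(1+L_T),\qquad f_0=\log(1+L_{T_0})$$
are therefore real and holomorphic, with imaginary parts in $(-\pi,\pi)$.

Again by (b), no convex combination of $1+L_T$ and $1+L_{T_0}$ vanishes. Hence $\mathrm{Im}(f-f_0)$ never equals $\pm\pi$. It vanishes on the real axis, so by continuity $|\mathrm{Im}(f-f_0)|<\pi$. The boundary values $v(\omega)$ of $\mathrm{Im}\,f$ thus satisfy
$$-\pi\le v(\omega)\le m(\omega)\quad\text{for almost every }\omega>0. \tag{A.1}$$

**Step 2.** Define the entire function
$$\Phi(s)=\Big(\frac34\int_{-1}^1(1-u^2)e^{sTu/2}\,du\Big)^2 .$$
Then $\Phi(\mathrm i\omega)=\psi(\omega T/2)^2\in[0,1]$, and $\Phi(\sigma)\ge1$ for real $\sigma$. Two integrations by parts give
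$$|\Phi(s)|\le Ce^{T\,\mathrm{Re}\,s}(1+|s|)^{-4}\qquad(\mathrm{Re}\,s\ge0).$$

By (a), $|f(s)|\le Ce^{-T\,\mathrm{Re}\,s}$ on some half-plane $\mathrm{Re}\,s\ge\sigma_1$. Since $\mathrm{Im}\,f$ is bounded, $f'=O(1/\mathrm{Re}\,s)$, so $f$ is also bounded on each strip $\varepsilon\le\mathrm{Re}\,s\le\sigma_1$.

It follows that $g(s)=f(s+\varepsilon)\Phi(s)$ is real, holomorphic and $O((1+|s|)^{-4})$ on $\mathrm{Re}\,s\ge0$. Integrating $sg(s)$ and $sg(s)/(s^2-\sigma^2)$ around the right half-plane gives
$$\int_0^\infty\omega\,\mathrm{Im}\,g(\mathrm i\omega)\,d\omega=0,\qquad g(\sigma)=-\frac2\pi\int_0^\infty\frac{\omega\,\mathrm{Im}\,g(\mathrm i\omega)}{\omega^2+\sigma^2}\,d\omega .$$
Letting $\varepsilon\downarrow0$, dominated convergence yields
$$\int_0^\infty\omega\,v(\omega)\Phi(\mathrm i\omega)\,d\omega=0,\qquad f(\sigma)\Phi(\sigma)=-\frac2\pi\int_0^\infty\frac{\omega\,v(\omega)\Phi(\mathrm i\omega)}{\omega^2+\sigma^2}\,d\omega . \tag{A.2}$$

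**Step 3.** Write $J=J(T)$ and
$$K(\omega)=\frac1{\omega^2+\sigma^2}-\frac1{J+\sigma^2}.$$
The two identities in (A.2) give
$$f(\sigma)\Phi(\sigma)=-\frac2\pi\int_0^\infty\omega\,v(\omega)\Phi(\mathrm i\omega)K(\omega)\,d\omega .$$
For $\omega<\sqrt J$ we have $K\ge0$ and $-v\Phi\le\pi$. This range contributes at most
$$2\int_0^{\sqrt J}\omega K(\omega)\,d\omega=\log\Big(1+\frac J{\sigma^2}\Big)-\frac J{J+\sigma^2}.$$
For $\omega>\sqrt J$ we have $0\le-K\le(J+\sigma^2)^{-1}$ and $v\le m$, with $m\ge0$. This range contributes at most $J/(J+\sigma^2)$.

Hence $f(\sigma)\Phi(\sigma)\le\log(1+J/\sigma^2)$. The right-hand side is non-negative and $\Phi(\sigma)\ge1$, so $f(\sigma)\le\log(1+J/\sigma^2)$. This is (6).

**Step 4.** Under regularity, $1+L_{T_0}=s^{-\nu}h(s)$ near $0$, where $\nu\ge2$, $h$ is holomorphic and $h(0)\ne0$. Since $1+L_{T_0}>0$ on $(0,\infty)$, we have $h(0)>0$ and $f_0=-\nu\log s+\log h$ near $0$. The bound $|\mathrm{Im}\,f_0|<\pi$ forces $\nu=2$.

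Write $h(s)=\kappa_0(1+\theta s+O(s^2))$. Then $m(\omega)=\theta\omega+O(\omega^2)$ as $\omega\downarrow0$. As $0\le m\le2\pi$, it follows that $\theta\ge0$ and $\Theta<\infty$.

Plancherel's theorem, applied to the derivative of $\frac34(1-u^2)_+$, gives $\int_0^\infty x^2\psi(x)^2dx=3\pi/2$. The substitution $x=\omega T/2$ gives
$$T^3J(T)=\frac{16}\pi\int_0^\infty\frac{m(2x/T)}{2x/T}\,x^2\psi(x)^2\,dx .$$
This is at most $24\Theta$, and it tends to $24\theta$ by dominated convergence. $\square$

### A.2 Proof of Theorem 5(iii) and Theorem 9(iii)

We use a separating half-plane argument of the kind found in [21].

**Lemma 13.** *Condition (b) holds if there is a $\theta>0$ such that every $s(1+L_T)/(1+\theta s)$ has positive real part on $\mathbb C_+$.*

*Proof.* The function $s/(1+\theta s)$ also has positive real part, and $s(1+\sum_k\alpha_kL_{T_k})/(1+\theta s)$ is a convex combination of these functions. $\square$

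*Proof of Theorem 5(iii).* For $L_0$, the function in Lemma 13 is $s/(1+\theta s)+1/s$, which has positive real part. For $T>0$ put $r=\theta+T/2$ and
$$\begin{aligned}N&=(rs-1)+(rs+1)e^{-sT},\\ M&=(1+\theta s)(rs-1)+(1-\theta s)(rs+1)e^{-sT},\\ L_T&=2\theta s(1+rs)e^{-sT}/M .\end{aligned}$$
Then (a) holds, and $s(1+L_T)/(1+\theta s)=sN/M$.

For $s\in\mathbb C_+$ consider the non-zero function
$$P(x)=x^{-1}\big[(rs-1)e^{-s(x-\theta)}+(rs+1)e^{-sT}e^{s(x-\theta)}\big],\qquad\theta\le x\le r .$$
It satisfies
$$(x^2P')'=s^2x^2P,\qquad P'(r)=0,\qquad\theta P(\theta)=N,\qquad-\theta^2P'(\theta)=M .$$
Multiplying the differential equation by $\overline P/s$ and integrating by parts gives
$$\frac{M\overline N}{\theta s}=\int_\theta^rx^2\big(s^{-1}|P'|^2+s|P|^2\big)dx .$$
The right-hand side has positive real part. Hence so does $sN/M$, and Lemma 13 applies.

Finally,
$$Me^{sT/2}=2s^3\big(T^3/24+\theta rT/2\big)+O(s^5),$$
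which gives the stated value of $\kappa(T)$. $\square$

Up to a constant, $sN/M$ is the input impedance of a closed conical horn. The use of a wave medium to represent a delay goes back to [1].

*Proof of Theorem 9(iii).* The marginal utility is the same on the two links of a consumer, so it cancels in the difference. Linearizing (7)–(9) gives
$$F=\frac1s,\qquad L_T=\frac{e^{-sT}(1+\tau s)}{\gamma\tau s^2}.$$
Only (b) needs proof. Let $D=T+1$, and consider
$$\frac{s(1+L_T)}{1+s}=\frac s{1+s}+\frac{e^{-sT}(1+\tau s)}{\gamma\tau s(1+s)} \tag{A.3}$$
at $s=\mathrm i\omega$.

If $0<\omega\le1/D$, then $\arctan(\omega\tau)\ge\omega D\ge\omega T+\arctan\omega$. The second term then has argument in $[-\pi/2,0]$. If $\omega\ge1/D$, the second term has modulus at most $2/\gamma$, while the first has real part at least $1/(2D^2)>2/\gamma$. In both cases (A.3) has non-negative real part.

Subtracting $1/(\gamma\tau s)$ leaves a bounded holomorphic function with the same real part on the imaginary axis. That function has non-negative real part on $\mathbb C_+$, so (A.3) has positive real part there. Lemma 13 applies with $\theta=1$. $\square$

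### A.3 Proof of Theorem 9(i) and (ii)

The proof has five steps.

- Step 1 establishes well-posedness and an eventual bound on the loads.
- Steps 2 and 3 give dissipation inequalities for consumers and for suppliers. In both, each load is paired with the price posted one time unit after it arrives. This shift makes the unmodified price update dissipative.
- Step 4 adds the inequalities.
- Step 5 deduces convergence and stability.

The use of concavity in step 2 is in the spirit of [26]. The balance between price variation and demand variation resembles the argument in [19].

Throughout, $\mu=1.1$, $D_i=T_i+1$ and $\rho_l=z_l/w_l$. We omit the index $i$ when one consumer is considered. By (10),
$$D/\tau\le1/30,\qquad G/\gamma\le1/120,\qquad\gamma\ge900n^2D^2 .$$
With (3) and (9), this gives
$$0<\rho_l\le e^{G/\gamma}\le\mu,\qquad|\dot w_l|\le w_l/\tau . \tag{A.4}$$

**Step 1.** The objective in (8) is strongly concave on bounded sets. It depends on $(w,q)$ only through an additive constant and the linear term $\sum_l(\gamma\log w_l-q_l)x_l$. Its maximizer is positive, satisfies $z\le\mu w$, and is therefore locally Lipschitz in $w>0$ and $q\ge0$.

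Equation (9) also has a unique solution for $w\ge0$, obtained by deleting the links with $w_l=0$. This solution is locally bounded and has a closed graph, so it is continuous on $w,q\ge0$.

Equation (7) is solved by applying the reflection map at zero to an integral, and this map is Lipschitz in the supremum norm. The usual contraction argument gives a unique local solution. By (A.4), $w$ can neither vanish nor blow up in finite time, so the solution is global.

**Lemma 14.** *There is a time $t^0\ge2\hat T$ such that $k_jy_j(t)\le3$ for all $j$ and all $t\ge t^0$. If $k_jy_j(2\hat T)\le2$ for all $j$, one can take $t^0=2\hat T$.*

*Proof.* Suppose that $k_jy_j\ge2$ on an interval $[t',t'']$ with $t'\ge2\hat T$. Then $\dot p_j\ge1$ on this interval. Fix $l\sim j$ and put $s'=t'-a_{jl}$. For $0\le u\le t''-t'$,
$$q_l(s'+u)\ge p_j(t'+u-T)\ge(u-T)_+ .$$
No price decreases at a rate greater than $1$, so $\dot q_l\ge-n$. By (3), $\lambda_l$ varies by at most $G$. Taking logarithms in (9), we obtain
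$$\log\frac{z_l(s'+u)}{z_l(s')}\le\frac G\gamma+\int_0^u\chi(x)\,dx,\qquad \chi(x)=\frac n\gamma+\frac{e^{(G-(x-T)_+)/\gamma}-1}\tau .$$

Let $B=G+n\tau$, so that $\gamma\ge B^2$. For all $x$ we have $\chi(x)\le\mu B/(\gamma\tau)$. For $x\ge4B$ we have $x-T-G\ge3n\tau$. Since $3n\tau/\gamma\le1$, this gives $\chi(x)\le-n/(2\gamma)$. Therefore
$$\log\frac{z_l(s'+u)}{z_l(s')}\le\frac1{120}+\frac{4\mu}{30}-\frac{n(u-4B)_+}{2\gamma}\le\log\frac32-\frac{n(u-4B)_+}{2\gamma}.$$

Summing over $l\sim j$ shows that $y_j\le\frac32y_j(t')$ on the interval. It also shows that the interval cannot be infinite, since $y_j$ would then tend to zero. Hence $k_jy_j\le2$ at some time, and every later excursion above $2$ stays below $3$. $\square$

For $t\ge t^0$ we now have $|\dot p_j|\le3$. Consider an interval of length $2D$ in $[t^0+\hat T,\infty)$. On it, $\log w_l$ varies by at most $1/15$, and $(\lambda_l-q_l)/\gamma$ varies by at most $1/120+1/150$. These numbers sum to less than $\log\mu$, so
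$$w_l\text{ and }z_l\text{ each vary by a factor of at most }\mu\text{ on such an interval.} \tag{A.5}$$

We introduce some notation for the remaining steps. Let $H=3(\hat T+1)$ and $t^1=t^0+H$, and put
$$d_l=\frac{(z_l-w_l)^2}{w_l},\qquad\mathcal D=\sum_i\gamma_i\sum_{l\in Z_i}d_l+\sum_j\frac{\dot p_j^2}{k_j},\qquad R(t)=\int_{t-H}^t\mathcal D .$$
Constants $C$ depend only on the network and its parameters. We write $f\preceq g$ if
$$\int_{t_1}^{t_2}(f-g)\,dt\le C\big(R(t_1)+R(t_2)\big)\quad\text{whenever }t^1\le t_1\le t_2 .$$
Suppose that $0\le f\le C\mathcal D$ on $[t^0,\infty)$, and that $\tilde f$ is an average of copies of $f$ delayed by at most $H$. Then $f\preceq\tilde f\preceq f$, because the two integrals differ only near the end points.

Let $\langle f\rangle$ denote the mean of $f$ over $[t-D,t]$. We have
$$|\sqrt{z_l}-\sqrt{w_l}|\le\sqrt{d_l},\qquad\Big|\frac d{dt}\sqrt{w_l}\Big|=\frac{\sqrt{d_l}}{2\tau}.$$
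For $0\le h\le D$, define $\delta_l^h(t)=\big(\sqrt{z_l(t)}-\sqrt{z_l(t-h)}\big)^2$. By the Cauchy–Schwarz inequality,
$$\delta_l^h(t)\le\Big(2+\frac1{60}\Big)\Big(d_l(t)+d_l(t-h)+\frac{\langle d_l\rangle}{60}\Big)\preceq5d_l . \tag{A.6}$$

**Step 2.** Fix a complementary pair $(\bar z,\bar p)$, which need not be a saddle point, and put $\bar q=A^T\bar p$. For a signal of consumer $i$, write $x^-=x(t-D_i)$ and $\Delta x=x-x^-$. Define
$$V_i=\gamma_i\tau_i\sum_{l\in Z_i}\mathrm{KL}(\bar z_l,w_l),\qquad\Lambda_i=U_i(\bar z^i)-U_i\big((z^i)^-\big)+\sum_{l\in Z_i}\bar q_l(z_l^--\bar z_l).$$
If $(\bar z,\bar p)$ is a saddle point, then $\Lambda_i\ge0$.

**Lemma 15.** *For each consumer $i$, with sums taken over $l\in Z_i$,*
$$-\sum_l(z_l^--\bar z_l)(q_l-\bar q_l)\succeq\dot V_i+\Lambda_i+\frac{\gamma_i}6\sum_ld_l-\frac1{30}\sum_l\sum_{j\sim l}z_l(t-a_{jl})\,\dot p_j^2 .$$

*Proof.* In vector notation, the left-hand side minus $\Lambda_i$ equals $U(z^-)-U(\bar z)-q\cdot(z^--\bar z)$. Concavity gives
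$$U(z)-U(\bar z)\ge\lambda\cdot(z-\bar z),\qquad U(z^-)-U(z)\ge-\lambda^-\cdot\Delta z .$$
Since $\lambda_l=q_l+\gamma\log\rho_l$, that quantity is at least
$$\sum_l\big[\gamma(z_l-\bar z_l)\log\rho_l-\gamma\,\Delta z_l\log\rho_l^-+\Delta z_l\,\Delta q_l\big]. \tag{A.7}$$

We now omit $l$. From $\log\rho\le\rho-1$ we get
$$(z-\bar z)\log\rho\ge(w-\bar z)(\rho-1)+w\phi(\rho).$$
From $\Delta z=w(\rho-\rho^-)+\rho^-\Delta w$ and the convexity of $\phi$ we get
$$-\Delta z\log\rho^-\ge w\phi(\rho^-)-w\phi(\rho)-\Delta w\,\rho^-\log\rho^- .$$
Also $\dot V_i=\gamma\sum_l(w-\bar z)(\rho-1)$. Thus (A.7) is at least
$$\dot V_i+\sum_l\big[\gamma w\phi(\rho^-)-\gamma\,\Delta w\,\rho^-\log\rho^-+\Delta z\,\Delta q\big].$$
We estimate the three terms in the bracket.

For the first, (1) and (A.5) give
$$w\phi(\rho^-)\ge\frac{d^-}{2\mu^2}\succeq0.41\,d .$$

For the second, $|\Delta w|\le\frac1{30}\sqrt{\mu w^-\langle d\rangle}$, so by (1),
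$$|\Delta w\,\rho^-\log\rho^-|\le\frac{\mu^{3/2}}{30}\sqrt{\langle d\rangle\,d^-}\preceq0.04\,d .$$

For the third, let $\underline z$ be the minimum of $z_l$ on $[t-2D,t]$. By (A.5), $|\Delta z|\le2\sqrt{\mu\underline z\,\delta^D}$, and hence
$$|\Delta z\,\Delta q|\le\frac\gamma{25}\delta^D+\frac{25\mu}\gamma\,\underline z\,(\Delta q)^2 .$$
By (A.6), the first summand is $\preceq0.2\,\gamma d$. By the Cauchy–Schwarz inequality and (4),
$$\underline z\,(\Delta q)^2\le nD^2\sum_{j\sim l}\big\langle z_l(\cdot-T)\,\dot p_j(\cdot-b_{jl})^2\big\rangle\preceq nD^2\sum_{j\sim l}z_l(t-a_{jl})\,\dot p_j^2 .$$
The last step is allowed because $z_l(t-a_{jl})\dot p_j^2\le3\mathcal D$.

The lemma follows from $0.41-0.04-0.2>1/6$ and $25\mu nD^2/\gamma<1/30$. $\square$

**Step 3.** The corresponding inequality for suppliers is the following.

**Lemma 16.** *For each supplier $j$,*
$$(p_j(t)-\bar p_j)(y_j(t-1)-Y_j)\succeq\frac d{dt}\frac{(p_j(t-1)-\bar p_j)^2}{2k_j}+\frac{\dot p_j^2}{2k_j}-30\sum_{l\sim j}d_l .$$

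*Proof.* Omit $j$. Whether or not the projection in (7) is active, we have almost everywhere
$$(p-\bar p)(y-Y)\ge(p-\bar p)\dot p/k,\qquad\dot p\,(y-Y)=\dot p^2/k .$$
Write $p(t)=p(t-1)+\int_{t-1}^t\dot p(s)\,ds$. The first relation, at time $t-1$, gives the derivative term. The second gives
$$\dot p(s)\,(y(t-1)-Y)\ge\frac{\dot p(s)^2}{2k}-\frac k2\big(y(s)-y(t-1)\big)^2 .$$
By Lemma 14 and the triangle inequality for the Euclidean norm,
$$\frac k2\big(y(s)-y(t-1)\big)^2\le6\big(\sqrt{y(s)}-\sqrt{y(t-1)}\big)^2\le6\sum_{l\sim j}\delta_l^{\,s-t+1}(s-a_{jl}).$$
Integrating over $s\in[t-1,t]$ and using (A.6) completes the proof. $\square$

**Step 4.** Put $\Lambda=\sum_i\Lambda_i$ and
$$W(t)=\sum_iV_i(t)+\sum_j\frac{(p_j(t)-\bar p_j)^2}{2k_j}.$$

**Proposition 17.** *For every complementary pair and all $t^1\le t_1\le t_2$,*
$$\frac13W(t_2)+\int_{t_1}^{t_2}\Big(\frac{\mathcal D}{10}+\Lambda\Big)dt\le3W(t_1)+C\big(R(t_1)+R(t_2)\big). \tag{A.8}$$

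*Proof.* Let
$$X_{jl}(t)=(p_j(t)-\bar p_j)\big(z_l(t-1-a_{jl})-\bar z_l\big).$$
By (4), the left-hand sides in Lemmas 15 and 16 add up to
$$\sum_{j\sim l}\big(X_{jl}(t)-X_{jl}(t-b_{jl})\big)+(p(t)-\bar p)^T(A\bar z-Y).$$
The last term is non-positive by complementarity.

On the right-hand sides we use $y_j\le3/k_j$ and $30n_i\le\gamma_i/30$. The coefficient of $\dot p_j^2/k_j$ is then at least $\frac12-\frac1{10}$, and that of $\gamma_id_l$ is at least $\frac16-\frac1{30}$. Hence $\dot E+\mathcal D/10+\Lambda\preceq0$, where
$$E(t)=\sum_iV_i(t)+\sum_j\frac{(p_j(t-1)-\bar p_j)^2}{2k_j}-\sum_{j\sim l}\int_{t-b_{jl}}^tX_{jl}(s)\,ds .$$

It remains to show that $W/3-CR\le E\le3W+CR$. For $s\in[t-H,t]$ we have
$$(p_j(s)-p_j(t))^2\le CR(t),\qquad\big(\sqrt{z_l(s)}-\sqrt{w_l(t)}\big)^2\le2d_l(s)+CR(t). \tag{A.9}$$
So the first two sums in $E$ together lie between $W/2-CR$ and $2W+CR$.

For the last sum, take $s\in[t-b_{jl},t]$ and write $x=z_l(s-1-a_{jl})$. Then
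$$|X_{jl}(s)|\le100D\big(\sqrt x-\sqrt{\bar z_l}\big)^2+\frac{x+\bar z_l}{200D}\,(p_j(s)-\bar p_j)^2 .$$
Integrate the first term and sum over $j\sim l$. By (1) and (A.9), the result is at most $200nD^2\,\mathrm{KL}(\bar z_l,w_l(t))+CR$. Moreover, $200nD^2\le\gamma\tau/10$.

In the second term, $x\le\mu z_l(t-a_{jl})$ by (A.5). Integrating and summing over $l\sim j$ gives at most
$$\frac{3\mu+1}{200k_j}\big(2(p_j(t)-\bar p_j)^2+CR\big)\le\frac1{10}\,\frac{(p_j(t)-\bar p_j)^2}{2k_j}+CR .$$
The last sum in $E$ therefore has modulus at most $W/10+CR$, as required. $\square$

**Step 5.** *Convergence.* By Lemma 14, $z$ and $\dot p$ are bounded. By (8), so is $w$. Since $d_l\le w_l$, the functions $\mathcal D$ and $R$ are bounded as well. Applying (A.8) at a saddle point shows that $p$ is bounded and that $\mathcal D$ is integrable. In particular $R(t)\to0$.

The demand $z$ is a continuous function of the bounded Lipschitz signals $w$ and $q$, so it is uniformly continuous. As $z-w$ is square integrable, it tends to zero. Together with (A.9), this gives
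$$\sup_{t-H\le s\le t}\big(|z(s)-w(t)|+|p(s)-p(t)|\big)\to0\qquad(t\to\infty). \tag{A.10}$$

Choose times $t_\nu\to\infty$ along which $(w,p)$ converges, and call the limit $(z^*,p^*)$. By (7),
$$p_j(t_\nu)-p_j(t_\nu-1)\ge k_j\int_{t_\nu-1}^{t_\nu}(y_j-Y_j)\,dt ,$$
with equality for large $\nu$ if $p_j^*>0$. By (A.10), the pair $(z^*,p^*)$ is therefore complementary.

Let $g=\nabla U(z^*)-A^Tp^*$. Passing to the limit in (9) gives $g_lz_l^*=0$ for every $l$. We do not yet know that $g\le0$.

Now take $(z^*,p^*)$ as the reference pair in (A.8). Then $W(t_\nu)\to0$, and concavity gives
$$\Lambda\ge-\sum_{l:\,g_l>0}g_l\,z_l^- .$$
By (1) and (A.10), there is an $\eta>0$ with the following property. Whenever $t$ is large and $W(t)\le\eta$, we have $\rho_l^-\ge e^{g_l/(2\gamma)}$ for every $l$ with $g_l>0$. At such times $z_l^-$ is bounded by a constant multiple of $d_l^-$.

Hence, if $\nu$ is large and $W\le\eta$ on $[t_\nu,t_2]$, inequality (A.8) gives
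$$W(t_2)\le9W(t_\nu)+C'\int_{t_\nu-H}^\infty\mathcal D ,$$
where $C'$ does not depend on $\nu$ or $t_2$. The right-hand side tends to zero as $\nu\to\infty$. So for large $\nu$ the function $W$ never reaches $\eta$ after $t_\nu$, and $W(t)\to0$. Thus $z,w\to z^*$ and $p\to p^*$.

If some $g_l$ were positive, then $\rho_l\to e^{g_l/\gamma}>1$ and $w_l$ would be unbounded. Therefore $g\le0$, and $(z^*,p^*)$ is a saddle point. This proves (i).

*Stability.* Take a sequence of admissible initial data converging uniformly to a saddle point $(\bar z,\bar p)$. On bounded time intervals the corresponding functions $(w,p)$ are equi-Lipschitz. By the continuity noted in step 1, every limit solves the system with constant initial data.

In such a limit, the coordinates with $\bar z_l=0$ remain zero by (A.4). The others are constant, by uniqueness for the network with those links deleted. So the solutions converge to the equilibrium uniformly on bounded intervals.

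In particular, Lemma 14 eventually applies with $t^0=2\hat T$, and $t^1$ is then fixed. Along the sequence $W(t^1)\to0$. Also $R(t^1)\to0$, because $d_l\le|z_l-w_l|$ and
$$\int\frac{\dot p_j^2}{k_j}=\big((A\bar z)_j-Y_j\big)\int\dot p_j+\int\dot p_j\big(y_j-(A\bar z)_j\big).$$

Letting $t_2\to\infty$ in (A.8) shows that $\int_{t^1}^\infty\mathcal D\to0$ along the sequence. Hence $\sup_{t\ge t^1}R(t)\to0$. A second application of (A.8) gives $\sup_{t\ge t^1}W(t)\to0$, which proves (ii). $\square$

### A.4 Proof of Corollary 12

(i) We may assume that $\mathcal T<\infty$, so that (11) holds throughout $\mathbb C_+$. For small $\sigma>0$ its numerator and denominator are positive, because $L_c(\sigma)>0$ and $L_T(\sigma)>-1$. By (6),
$$\mathcal T\ge\hat e(\sigma)\ge\frac{\sigma(1+\alpha L_c(\sigma))}{\sigma^2(1+\alpha L_c(\sigma))+\beta J(T)}.$$
The claim follows on letting $\sigma\downarrow0$ and using Theorem 5(ii).

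(ii) Let $\gamma_0,\tau_0$ be the parameters of the local consumers, and let $c=-\bar zU''(\bar z)>0$. Linearization gives
$$sL_c=\frac{1+\tau_0s}{c+(\gamma_0+c)\tau_0s}.$$
The rational function $N=1/(s+\alpha sL_c)$ is strictly proper, and its denominator is a quadratic with positive coefficients. Its impulse response therefore decays exponentially, and $N(0)=1/(\alpha\kappa_c)$.

Put $\varepsilon=\beta N(0)/(\gamma\tau)$. Then (11) becomes
$$\hat e=\frac1{s+\varepsilon}\Big(1+\frac s{s+\varepsilon}P\Big)^{-1},\qquad P=\frac\beta\gamma e^{-sT}N+\frac\beta{\gamma\tau}\,\frac{e^{-sT}N-N(0)}s .$$
The impulse response of $P$ has $L^1$ norm $O\big(1/\gamma+(1+T)/(\gamma\tau)\big)=O(T^{-2})$. The function $s/(s+\varepsilon)$ is the transform of a measure of total variation $2$.

Expanding in a Neumann series shows that $e(t)-e^{-\varepsilon t}$ has $L^1$ norm $O(T^{-2})/\varepsilon$. Thus $\mathcal T=(1+O(T^{-2}))/\varepsilon$.

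(iii) Fix a delay $T_1>0$ for which (ii) gives a finite settling time. Let every agent run its rule for that market, slowed down by the factor $T/T_1$. This multiplies the settling time by $T/T_1$. $\square$

## Appendix B

Assumption (3) excludes utilities such as the logarithm. For these we obtain a local result, again with no common bound on the delays.

**Proposition 18.** *Let $U_i(z^i)=u_i(\sum_{l\in Z_i}z_l)$, where $u_i$ is concave and $C^1$ on $(0,\infty)$ with $u_i'>0$. Let (4) hold, and let (10) hold with $G_i=1$. Then every saddle point at which all consumers have positive total demand is stable. Moreover, all solutions that start sufficiently near it converge to saddle points.*

*Proof.* Let $(\bar z,\bar p)$ be such a point, and let $\bar\lambda_i>0$ be the marginal utility of consumer $i$ there. Then $\bar q_l\ge\bar\lambda_i$ for $l\in Z_i$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\bar\lambda_i<1$ for all $i$.

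Let $\hat u_i'$ be the function $u_i'-(1-\varepsilon)\bar\lambda_i$ clipped to $[0,1]$, and define
$$\hat U_i(z^i)=\hat u_i\Big(\sum_lz_l\Big)-\sum_lc_lz_l,\qquad c_l=(1-\varepsilon)(\bar q_l-\bar\lambda_i)\ge0 .$$
These utilities satisfy (3) with $G_i=1$. Near $\bar z$ we have $\partial_l\hat U_i=\partial_lU_i-(1-\varepsilon)\bar q_l$, so $(\bar z,\varepsilon\bar p)$ is a saddle point for them.

Consider the translation $p\mapsto p-(1-\varepsilon)\bar p$ near $(\bar z,\bar p)$. It leaves the prices with $\bar p_j=0$ unchanged and keeps the others positive. Together with the replacement of $U$ by $\hat U$, it preserves every difference $\lambda_l-q_l$ in (9). It therefore identifies the solutions, and the saddle points, of the two systems in neighbourhoods of these equilibria. The result follows from Theorem 9(i) and (ii). $\square$
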